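\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newenvironment{pf}{\par{\em Proof.}}{\hfill$\square$\par\medskip}

\begin{document}

\title{Exponentially long-lived moving solitons in difference schemes for attractive nonlinear Schr\"odinger equations with fractional Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fractional centered difference discretization of the one dimensional attractive cubic Schr\"odinger equation of order $1<\alpha\le2$ conserves mass and energy. It does not conserve momentum, on which the stability of a moving soliton rests. For $\alpha=2$, moving solitons were known to survive on the grid $h\Z$ for times of order $h^{-2}$. We prove that they survive for exponentially long times after a second order correction of the initial profile. The results concern the infinite grid and solitons satisfying the usual nondegeneracy and coercivity conditions. These hold for every soliton if $\alpha=2$, and for slow and for nearly fastest solitons if $\alpha<2$. In the semi-discrete scheme, data at a small distance $\delta\ge e^{-\gamma/h}$ from the corrected profile stay within $O(\delta)$ of a moving soliton for times of order $h^{1-\alpha}\delta^{-2}$. For uncorrected samples this gives $h^{-3-\alpha}$. For the implicit midpoint rule and nonzero speed, corrected data give an error $O(h^2+\tau^2)$, phase and position included, for times exponentially large in $\min\{h^{-1},\tau^{-2/(\alpha+1)}\}$. No relation between the small step sizes $\tau$ and $h$ is required.
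\end{abstract}

\section{Introduction}\label{intro}

Quantum mechanics built on L\'evy flights leads to Schr\"odinger equations with a fractional power of the Laplacian \cite{Laskin}. With an attractive interaction these equations carry solitons, and sending a soliton across the grid is a standard test of a numerical method. We consider
\begin{equation}\label{nls}
\ii u_t=(-\Delta)^{\alpha/2}u-f(u),\qquad f(u)=|u|^2u,\qquad x\in\R,\quad 1<\alpha\le2,
\end{equation}
and its travelling waves $e^{\ii\lambda t}Q(x-ct)$. For $\alpha<2$ such waves were constructed in \cite{HS}. Equation (\ref{nls}) conserves mass, energy and momentum, and the classical proof that a moving wave is stable uses all three \cite{GSS}.

The fractional centered difference \cite{CD} replaces the fractional Laplacian by a Toeplitz matrix, so implicit time stepping leads to Toeplitz-plus-diagonal systems. Cheng and Yang \cite{CY} designed a fast preconditioner for the systems that arise from the linearly implicit conservative difference (LICD) scheme of \cite{WXY}. They tested it on moving pulses and monitored the discrete mass and energy. These two quantities do not say whether a pulse will keep moving. The grid destroys the conservation of momentum, and a soliton can slow down and radiate while its total mass and energy remain fixed. This raises the question studied here: for how long can the discretization carry a moving soliton?

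Earlier work falls into three classes. The first concerns solitons at rest. Bambusi, Faou and Gr\'ebert \cite{BFG} proved their long time stability under fully discrete splitting schemes, and Faou, Maierhofer and Schratz \cite{FMS} constructed a modified energy for the midpoint rule. Both results are for $\alpha=2$ and need a CFL condition. The second class concerns error growth. Dur\'an and Sanz-Serna \cite{DS} showed that the leading error term of a conservative time integrator grows linearly along a soliton. Ranocha and Ketcheson \cite{RK} enforce all three invariants, using a Fourier Galerkin method in space.

The third class, which is the closest to this paper, concerns moving solitons on the grid $h\Z$, with $\alpha=2$ and continuous time. Formal asymptotics predict exponentially weak radiation \cite{OB}. Bernier and Faou \cite{BF} constructed a corrected profile with an exponentially small residual and bounded the growth of perturbations by $e^{Cht}$. This gives stability for times of order $h^{-1}$ in general, and a lifetime of order $h^{-2}$ for the corrected profile itself. For the sampled soliton they reached $h^{-2+\epsilon}$. They noted that stability for exponentially long times is expected.

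We prove an exponential lifetime for corrected profiles. We work on the infinite grid, with waves that are stable in the sense of Definition \ref{def}. For the semi-discrete scheme, Theorem \ref{thmA} shows that a small perturbation of size $\delta\ge e^{-\gamma/h}$ in the energy norm stays of size $O(\delta)$, up to phase and translation, for times of order $h^{1-\alpha}\delta^{-2}$. For $\alpha=2$ the time scales compare as follows.
\begin{center}
\begin{tabular}{lcc}\hline
Initial data & \cite{BF} & Theorem \ref{thmA}\\\hline
corrected profile & $h^{-2}$ & $e^{\gamma/h}$\\
sampled soliton & $h^{-2+\epsilon}$ & $h^{-5}$\\
general perturbation of size $\delta$, remaining $O(\delta)$ & $h^{-1}$ & $h^{-1}\delta^{-2}$\\\hline
\end{tabular}
\end{center}
Theorem \ref{thmB} treats the implicit midpoint rule when $c\neq0$. After an $O(h^2+\tau^2)$ correction of the initial data, the error stays $O(h^2+\tau^2)$ for times exponentially large in $\min\{h^{-1},\tau^{-2/(\alpha+1)}\}$, without a CFL condition. We do not prove an exponential lifetime for uncorrected samples, or for the LICD scheme.

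The idea is as follows. Grid frequencies form a circle, and the momentum symbol $k$ has to be cut somewhere on it. The usual cut is at $\pi/h$, where waves are slow and can stay near the soliton. We move the cut to frequencies whose group velocity is far from $c$. Such waves cross the soliton once and leave, so their effect on the momentum is integrable in time. Slow waves can replenish them only by crossing a wide band of fast frequencies, and the total leakage per unit time is exponentially small.

Several tools are borrowed. The use of a band-limited profile in the energy--momentum method comes from \cite{BF}. The decay and analyticity of the profile are obtained in the manner of Bona and Li \cite{BL}. The escape of fast waves is a local smoothing estimate in the sense of Kato \cite{Kato}, and the exponential weights are of Combes--Thomas type \cite{CT}.

Section \ref{discre} introduces the schemes and the waves. Section \ref{prof} constructs the corrected profile and the new momentum, and Section \ref{smooth} proves the smoothing estimate. Sections \ref{semi} and \ref{mid} contain the two main theorems. Section \ref{conclu} discusses what remains open.

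\section{The discretization and the travelling waves}\label{discre}

Let $D=-\ii\partial_x$ and $\jb{x}=(1+x^2)^{1/2}$. For functions on $h\Z$ we use the real inner product $(u,v)=\operatorname{Re}\,h\sum_j u_j\bar v_j$ and its norm $\|\cdot\|$. Frequencies lie on the circle $\R/(2\pi/h)\Z$, where $|k|$ denotes the distance to $0$. The spectrum of a function is the support of its Fourier transform. We identify a grid function with its interpolant with spectrum in $[-\pi/h,\pi/h]$, so that $(u,v)=\operatorname{Re}\int u\bar v$. Products of grid functions are taken on the grid.

The fractional centered difference \cite{CD} is
\[
(Lu)_j=h^{-\alpha}\sum_{l\in\Z}\frac{(-1)^l\,\Gamma(\alpha+1)}{\Gamma(\alpha/2-l+1)\Gamma(\alpha/2+l+1)}\,u_{j-l}.
\]
Its symbol is $\ell(k)=s(k)^\alpha$, where $s(k)=\frac2h|\sin\frac{kh}2|$ satisfies $\frac2\pi|k|\le s(k)\le|k|$. The energy norm $\|u\|_X^2=\|u\|^2+(Lu,u)$ is equivalent to the $H^{\alpha/2}$ norm, uniformly in $h$. Since $\alpha>1$, we have $\|\hat u\|_{L^1}\lesssim\|u\|_X$, and hence
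\begin{equation}\label{alg}
\|u\|_\infty\lesssim\|u\|_X,\qquad \|uv\|_X\lesssim\|u\|_X\|v\|_X,\qquad \|1_{|D|\ge N}u\|\lesssim N^{-\alpha/2}\|u\|_X .
\end{equation}
Sampling is uniformly bounded from $H^1(\R)$ to $X$.

The semi-discrete scheme is
\begin{equation}\label{sd}
\ii\dot u=Lu-f(u).
\end{equation}
Its solutions are global and conserve $M(u)=\|u\|^2$ and $E(u)=(Lu,u)-\frac h2\sum_j|u_j|^4$. With $t_n=n\tau$, the implicit midpoint rule is
\begin{equation}\label{mp}
\ii\,\frac{u^{n+1}-u^n}{\tau}=Ly^n-f(y^n),\qquad y^n=\frac{u^{n+1}+u^n}2 .
\end{equation}
If $|y^n|^2$ is frozen, this is a Toeplitz-plus-diagonal system of the type solved in \cite{CY}. Put $R=(1+\ii\tau\ell/2)^{-1}$ and $\omega=\frac2\tau\arctan\frac{\tau\ell}2$, and use the same letter for a symbol and its Fourier multiplier. Then (\ref{mp}) reads
\begin{equation}\label{mp2}
y^n=R\bigl(u^n+\tfrac{\ii\tau}2f(y^n)\bigr),\qquad u^{n+1}=e^{-\ii\tau\omega}u^n+\ii\tau Rf(y^n).
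\end{equation}
For $u^n$ in a fixed ball of $X$ and $\tau$ small, independently of $h$, the contraction principle solves the first equation in the ball of twice the radius. This defines the step $u^{n+1}=\Phi(u^n)$.

Let $\xi(k)=\lambda-ck$ and $m(k)=|k|^\alpha+\xi(k)$. The function $e^{\ii t\xi}Q=e^{\ii\lambda t}Q(\cdot-ct)$ solves (\ref{nls}) if $mQ=f(Q)$. We write
\[
B_Qr=2|Q|^2r+Q^2\bar r,\qquad \Pi_Q(r)=(r,Q)^2+(r,DQ)^2+(r,\ii Q)^2+(r,Q')^2 .
\]
The operator $B_Q$ is the derivative of $f$ at $Q$, and it is symmetric for $(\cdot,\cdot)$. A function $q$ is called symmetric if $q(-x)=\overline{q(x)}$, that is, if $\hat q$ is real.

\begin{definition}\label{def}
Let $m>0$ on $\R$. A nonzero symmetric solution $Q\in H^\alpha(\R)$ of $mQ=f(Q)$ is a stable wave if $\ker(m-B_Q)=\operatorname{span}_\R\{\ii Q,Q'\}$ and there are $A>0$ and $0<\nu\le1$ such that
\begin{equation}\label{coer}
((m-B_Q)r,r)+A\,\Pi_Q(r)\ge\nu\,(mr,r),\qquad r\in H^{\alpha/2}(\R).
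\end{equation}
\end{definition}

By the Cauchy--Schwarz inequality, (\ref{coer}) is equivalent to the usual coercivity of $m-B_Q$ on $\{\Pi_Q=0\}$. Iterating $Q=m^{-1}f(Q)$ shows that $Q$ lies in every Sobolev space.

\begin{lemma}\label{persist}
Let $Q$ be a stable wave. Let $m_n:\R\to(0,\infty]$ satisfy $m_n\ge c_0\jb k$ with $c_0>0$, and let $m_n\to m$ locally uniformly. For large $n$ the following holds.

(a) There is a symmetric solution of $Q_n=m_n^{-1}f(Q_n)$ with
\[
\|Q_n-Q\|_{H^2}\lesssim\|(m_n^{-1}-m^{-1})f(Q)\|_{H^2}\to0,
\]
and $\ker(I-m_n^{-1}B_{Q_n})=\operatorname{span}_\R\{\ii Q_n,Q_n'\}$.

(b) For any sequence $Q_n\to Q$ in $H^2$, inequality (\ref{coer}) holds with $m_n,Q_n,\nu/2$ in place of $m,Q,\nu$.
\end{lemma}

\begin{pf}
We have $\sup|m_n^{-1}-m^{-1}|\to0$. The operator $m^{-1}B_Q$ is compact on $H^2$, and the kernel of $I-m^{-1}B_Q$ consists of functions with purely imaginary Fourier transform. Thus $I-m^{-1}B_Q$ is invertible on the symmetric functions, and the contraction principle gives $Q_n$. The dimension of the kernel of a Fredholm operator cannot increase under a small perturbation. Differentiating in phase and position shows that $\ii Q_n$ and $Q_n'$ lie in the kernel. This proves (a).

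For (b), split $r=r_1+r_2$ into the frequencies $|k|\le N$ and $|k|>N$. For fixed $N$, the terms containing only $r_1$ add up to at least $(\nu-o(1))(m_nr_1,r_1)$. Apart from $(m_nr_2,r_2)$, the remaining terms are $O(\|r_2\|\|r\|)=O(N^{-1/2})(m_nr,r)$. It suffices to choose $N$ large and then $n$ large.
\end{pf}

The condition $m>0$ means that $\lambda>0$ and $|c|\lambda^{1/\alpha-1}<c_\alpha:=\alpha(\alpha-1)^{1/\alpha-1}$.

\begin{proposition}\label{examples}
If $\alpha=2$, the soliton $\sqrt2\,b\,e^{\ii cx/2}\operatorname{sech}(bx)$ with $b^2=\lambda-c^2/4>0$ is a stable wave. If $1<\alpha<2$, a stable wave exists whenever $|c|\lambda^{1/\alpha-1}\in[0,c_\alpha)$ is close enough to $0$ or to $c_\alpha$.
\end{proposition}

\begin{pf}
Let $c=0$ and let $Q$ be the positive even ground state. On real and imaginary parts, $m-B_Q$ acts as $L_+=m-3Q^2$ and $L_-=m-Q^2$. It is known that $L_-\ge0$ has kernel $\R Q$, and that $L_+$ has kernel $\R Q'$ and exactly one negative eigenvalue; see \cite{W} for $\alpha=2$ and \cite{FL} for $\alpha<2$. By scaling, $\|Q\|^2$ is proportional to $\lambda^{1-1/\alpha}$. Since $L_+\partial_\lambda Q=-Q$, we get $(L_+\partial_\lambda Q,\partial_\lambda Q)<0$. The $L_+$-orthogonal complement of this negative direction is $Q^\perp$, so $L_+$ is coercive on $\{Q,Q'\}^\perp$. Hence $Q$ is stable.

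For $\alpha=2$, multiplication by $e^{\ii cx/2}$ gives all speeds. For $\alpha<2$, Lemma \ref{persist} gives small speeds. Finally, fix $c\ne0$, let $k_0\neq0$ be the minimum point of $m$, and let $m(k_0)=\epsilon^2$. The substitution $Q(x)=\epsilon e^{\ii k_0x}q(\epsilon x)$ preserves the conditions of Definition \ref{def} and replaces $m$ by $\epsilon^{-2}m(k_0+\epsilon k)$. As $\epsilon\to0$, these symbols tend to $1+\frac12m''(k_0)k^2$, and by convexity they are bounded below by $c_0\jb k$. After a dilation the limit is the case $\alpha=2$, so Lemma \ref{persist} applies. By scaling, only the value of $|c|\lambda^{1/\alpha-1}$ matters.
\end{pf}

\section{The corrected profile and the modified momentum}\label{prof}

From now on a stable wave $Q$ is fixed. We treat both schemes together by letting $\tau=0$ stand for (\ref{sd}), with $R=1$ and $\omega=\ell$. If $\tau>0$ we assume $c\neq0$, and after a reflection $c>0$. Put
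\[
K=\min\{h^{-1},\tau^{-2/(\alpha+1)}\},\qquad d=\kappa K .
\]
All statements are for large $K$, which just means that $h$ and $\tau$ are small. Note that $\tau^2K^{\alpha+1}\le1$, so $\tau K\to0$. The small constant $\kappa$ is fixed by two conditions, stated after (\ref{kstar}) and (\ref{bapprox}). Implicit constants may depend on $\alpha$, on the wave and on $\kappa$, but never on $h$ or $\tau$.

Let $0\le\chi\le1$ be a smooth even function, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $|k|\le2d$ let $\Theta=\frac2\tau\tan\frac{\tau\xi}2$, with $\Theta=\xi$ if $\tau=0$.

\begin{lemma}\label{profile}
There are $\sigma>0$, independent of $h$ and $\tau$, and a function $Q_*$ with spectrum in $[-2d,2d]$ such that
\begin{equation}\label{strip}
\|Q_*-Q\|_{H^2}\lesssim h^2+\tau^2,\qquad |Q_*(x+\ii y)|\lesssim\jb x^{-2}\quad(|y|\le2\sigma).
\end{equation}
The residual $e_*=(L+\Theta)Q_*-f(Q_*)$ has spectrum in $[-6d,6d]$. Each of its Sobolev norms is $O(\varepsilon)$, where
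\[
\varepsilon=e^{-\gamma K},\qquad \gamma=\sigma\kappa/4 .
\]
\end{lemma}

\begin{pf}
On $|k|\le2d$ the symbol $m_*=\ell+\Theta$ satisfies
\[
m_*\simeq\jb k^\alpha,\quad |m_*'|\lesssim\jb k^{\alpha-1},\quad |m_*''|\lesssim|k|^{\alpha-2},\quad |m_*-m|\lesssim(h^2+\tau^2)\jb k^4 .
\]
Here we used $|\Theta|\lesssim\jb k$ and $|\Theta''|\lesssim\tau^2\jb k\lesssim\jb k^{\alpha-2}$. Let $g=\chi(k/d)/m_*$. Lemma \ref{persist}(a), applied to $1/g$, gives a solution of $Q_*=g(D)f(Q_*)$. The first bound in (\ref{strip}) follows because $f(Q)$ is smooth and $d^{-3}\lesssim h^2+\tau^2$.

Let $G$ be the convolution kernel of $g(D)$. The functions $g$, $g''$ and $(kg)''$ are bounded in $L^1$, so $G$, $x^2G$ and $x^2G'$ are bounded. Moreover $(kg)'=O(\jb k^{-\alpha})$ has integral zero, so
\[
|xG'(x)|\lesssim\int\jb k^{-\alpha}|e^{\ii kx}-1|\,dk\lesssim|x|^{(\alpha-1)/2}.
\]
Therefore $(|G|+|G'|)*v_\epsilon\lesssim v_\epsilon$ for $v_\epsilon=\epsilon+\jb x^{-2}$, uniformly in $\epsilon\ge0$. For $\epsilon>0$ let $N_\epsilon=\sup|Q_*|/v_\epsilon<\infty$. The equation $Q_*=G*f(Q_*)$ gives
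\[
N_\epsilon\le C(x_0)+C\sup_{|x|>x_0}|Q_*|^2\,N_\epsilon .
\]
As $Q_*\to Q$ uniformly, a fixed large $x_0$ allows us to absorb the last term. Letting $\epsilon\to0$ gives $|Q_*|\lesssim\jb x^{-2}$.

Next let $a_n=\sup\jb x^2|Q_*^{(n)}|/n!$. From $Q_*^{(n+1)}=G'*f(Q_*)^{(n)}$ we obtain
\[
(n+1)a_{n+1}\le C\sum_{n_1+n_2+n_3=n}a_{n_1}a_{n_2}a_{n_3}.
\]
Thus $\sum a_nz^n$ is majorized by the solution of $F'=CF^3$, $F(0)=a_0$, and $a_n\le C^{n+1}$. This proves (\ref{strip}). Shifting the contour shows that the Fourier transform of $f(Q_*)$ is $O(e^{-\sigma|k|})$. Since $e_*=(\chi(D/d)-1)f(Q_*)$, the last claim follows.
\end{pf}

Let $\cO=\{e^{\ii\vartheta}Q_*(\cdot-a):\vartheta,a\in\R\}$, and call $a$ the center of such a function. In both norms $\|\cdot\|$ and $\|\cdot\|_X$,
\begin{equation}\label{orbit}
\|e^{\ii\vartheta}Q_*(\cdot-a)-Q_*\|\simeq\min\{1,\ |a|+\dist(\vartheta,2\pi\Z)\}.
\end{equation}
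Near $(\vartheta,a)=0$ this follows from Taylor's formula and the linear independence of $\ii Q$ and $Q'$. Elsewhere it holds for $Q$, and $Q_*$ is close to $Q$.

We now locate the high frequency that travels with the soliton. The relative group velocity of the scheme is
\[
\omega'-c=|R|^2J,\qquad J=\ell^2\bigl(q-c\tau^2/4\bigr)-c,\qquad q=\ell'/\ell^2 .
\]
On $(0,2\pi/h)$ we have $q=\alpha s^{-\alpha-1}\cos\frac{kh}2$ and
\begin{equation}\label{qprime}
-q'=\alpha s^{-\alpha-2}\bigl(\sin^2\tfrac{kh}2+(\alpha+1)\cos^2\tfrac{kh}2\bigr)\ge s^{-\alpha-2}.
\end{equation}
So $q(k_*)=c\tau^2/4$ has a unique solution $k_*\in(0,\pi/h]$, and $k_*=\pi/h$ if $\tau=0$. The formula for $q$ gives $\tau^2k_*^{\alpha+1}\lesssim1$, and also $\tau^2k_*^{\alpha+1}\gtrsim1$ if $k_*\le\pi/(2h)$. Hence
\begin{equation}\label{kstar}
k_*\simeq K,
\end{equation}
with constants independent of $\kappa$. The first condition on $\kappa$ is $180d<k_*$. Let $\Lambda(k)$ be the distance from $k$ to $\{0,k_*,-k_*\}$ on the circle.

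\begin{lemma}\label{speed}
Where $\Lambda\ge d$, we have $|J|\gtrsim K^{\alpha-1}$, $|J^{(n)}|\lesssim|J|$ and $|R^{(n)}|\lesssim|R|$ for $n\le3$.
\end{lemma}

\begin{pf}
Take $k\in(0,2\pi/h)$. Between $k$ and $k_*$ lies an interval of length $d$ adjacent to $k_*$, on which $s\le2k_*$. By (\ref{qprime}), $|q(k)-q(k_*)|\gtrsim K^{-\alpha-1}$. Since $s(k)\gtrsim K$, it follows that
\[
|J|\gtrsim\ell^2K^{-\alpha-1}\gtrsim K^{\alpha-1}.
\]
For $n\ge1$ we have $|\ell^{(n)}|\lesssim\ell/s$. This gives the bound for $R$, and also $|J^{(n)}|\lesssim\ell/s+\tau^2\ell^2\lesssim\ell^2K^{-\alpha-1}$.
\end{pf}

If $\pi/h-k_*>30d$, put $\mathcal C=\{0,k_*,-k_*\}$ and $d_0=15d$. Otherwise, and in particular if $\tau=0$, put $\mathcal C=\{0,\pi/h\}$ and $d_0=45d$. The arcs of radius $2d_0$ around the points of $\mathcal C$ are disjoint. We call the arcs of radius $d_0$ \emph{plateaus}. Each arc of radius $15d$ around $0$ or $\pm k_*$ lies in one plateau. Define
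\[
p(k)=\sum_{e\in\mathcal C}(k-e)\chi\Bigl(\frac{k-e}{d_0}\Bigr),\qquad
\zeta(k)=\begin{cases}\lambda-cp(k),&\tau=0,\\[2pt] \lambda\sum_{e\in\mathcal C}\chi\bigl(\frac{k-e}{d_0}\bigr)-cp(k),&\tau>0.\end{cases}
\]
The \emph{modified momentum} is $P(u)=(pu,u)$. The symbol $p$ is odd and has bounded derivatives, and $|p|\le\min\{|k|,90d\}$. On the plateaus,
\begin{equation}\label{plateau}
\zeta'=-c,\qquad \zeta(k)+\zeta(-k)=2\lambda ,
\end{equation}
and $\zeta=\xi$ on the plateau around $0$.

The symbols $\ell+\zeta$ tend to $m$ locally uniformly and are bounded below by a multiple of $1+\ell$. The proof of Lemma \ref{persist}(b) applies to them on the grid. Indeed, the grid sums containing only $r_1$ are integrals, which are invariant under phase and translation, and for the other terms only boundedness in $\|\cdot\|$ was used. Therefore
\begin{equation}\label{gcoer}
((L+\zeta-B_U)r,r)+A\,\Pi_U(r)\ge\nu_1\|r\|_X^2,\qquad U\in\cO,
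\end{equation}
where $\nu_1>0$ does not depend on $\kappa$.

\section{Local smoothing}\label{smooth}

Take equally spaced points $k_j$ on the circle, including $0$, with spacing in $[1/2,1]$. Let $\sum_j\psi_j=1$ be a smooth partition of unity by translates of an even function, with $\psi_j$ supported in $|k-k_j|\le1$ and with uniformly bounded derivatives. Put
\[
\tilde\psi_j=\chi(k-k_j),\qquad \Lambda_j=\Lambda(k_j),\qquad d_{jl}=\min_\pm|k_j\pm k_l|,\qquad w_a(x)=\jb{x-a}^{-2}.
\]
Then $|\Lambda_j-\Lambda_l|\le d_{jl}$. A \emph{block symbol of size $\mu$} is a function supported in some arc $|k-k_j|\le2$ whose derivatives of order $0,\dots,3$ are $O(\mu)$. For block symbols $n_j$ of size $1$, one for each $j$,
\begin{equation}\label{ortho}
\sum_j\|w_a^{-1}n_jF\|^2\lesssim\|w_a^{-1}F\|^2,\qquad \Bigl\|w_a\sum_jn_jy_j\Bigr\|^2\lesssim\sum_j\|w_ay_j\|^2 .
\end{equation}
To see this, move $a$ to the nearest grid point. Then $\|w_a^{-1}F\|$ is equivalent to the $H^2$ norm of $e^{\ii ka}\hat F$, and the first inequality follows from the bounded overlap of the arcs. The second is its dual.

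\begin{lemma}\label{couple}
If $U\in\cO$ has center $a$, then $\|w_a^{-1}\psi_jB_U\psi_ly\|\lesssim e^{-\sigma d_{jl}}\|w_a\psi_ly\|$.
\end{lemma}

\begin{pf}
Let $V=2|U|^2$, and let $k\in[-\pi/h,\pi/h]$ represent $k_j-k_l$. In $\psi_j(V\psi_ly)$ we may replace $V$ by $V_k=\chi((D-k)/3)V$. With $\sigma'=\sigma\operatorname{sign}k$,
\[
V_k=e^{-\sigma|k|}\,\chi\bigl((D-k)/3\bigr)e^{-\sigma'(D-k)}\,V(\cdot-\ii\sigma').
\]
The multiplier here has a rapidly decaying kernel, so (\ref{strip}) gives $|V_k|\lesssim e^{-\sigma|k|}w_a^2$. Now apply (\ref{ortho}). The term $U^2\overline{\psi_ly}$ is treated in the same way with $k_j+k_l$.
\end{pf}

We call the block $j$ \emph{fast} if $\Lambda_j\ge7d$, and we put $v_j=\min_{|k-k_j|\le2}|\omega'(k)-c|$. On a fast block, Lemma \ref{speed} shows that $\omega'-c$ and its first three derivatives are $O(v_j)$, and that
\begin{equation}\label{born}
\tau+|R(k_j)|^2/v_j\lesssim\eta:=K^{1-\alpha}.
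\end{equation}

\begin{lemma}\label{prop}
Let $n$ be a block symbol of size $\mu$ on a fast block $j$. If $|a-a'-ct|\le C_0+v_j|t|/4$, then the operator $w_a\,e^{-\ii t\omega}n\,w_{a'}$ has norm $O(\mu\jb{v_jt}^{-2})$, with a constant depending on $C_0$.
\end{lemma}

\begin{pf}
Let $z=v_j|t|$. The claim is trivial for $z\le16C_0+1$. Otherwise restrict the weights to $|x-a|\le z/16$ and $|x'-a'|\le z/16$, at a cost $O(\mu z^{-2})$. Then $|x-x'-ct|\le z/2$. In the kernel
\[
\frac1{2\pi}\int e^{\ii(k(x-x')-t\omega(k))}n(k)\,dk
\]
the first derivative of the phase has modulus at least $z/2$, and the next three are $O(z)$. Three integrations by parts bound the kernel by $O(\mu z^{-3})$. Schur's test completes the proof.
\end{pf}

Let $I$ be a bounded time interval if $\tau=0$, or a finite set of consecutive time levels if $\tau>0$, starting at $0$. We write $\|y\|_I^2=\int_I\|y\|^2dt$, where the integral means $\tau\sum_n$ if $\tau>0$. Let $U(t)\in\cO$ be piecewise constant, with center $a(t)$, and let $w=w_{a(t)}$. We assume that
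\begin{equation}\label{path}
|a(t)-a(t')-c(t-t')|\le C_0+\tfrac14v_j|t-t'|\quad\text{for all fast }j .
\end{equation}
If $\tau=0$, we consider a function $y$ with $y(0)=r^0$ such that
\begin{equation}\label{lin0}
\ii\partial_t\psi_jy=\psi_j(Ly-B_Uy-F_1-F_2)\quad\text{for all fast }j .
\end{equation}
If $\tau>0$, we put $F_1=F_2=0$ and consider a solution of
\begin{equation}\label{lin1}
\ii\,\frac{r^{n+1}-r^n}\tau=(L-B_{U(t_n)})y^n,\qquad y^n=\frac{r^{n+1}+r^n}2 .
\end{equation}

\begin{proposition}\label{kato}
In both cases, the quantity $b(t)^2=\sum_{\Lambda_j\ge8d}\|w\psi_jy(t)\|^2$ satisfies
\[
\int_Ib^2\,dt\lesssim K^{-\alpha}\Bigl(\|r^0\|_X+\int_I\|F_1\|_Xdt\Bigr)^2+\|w^{-1}F_2\|_I^2+\varepsilon^4\|y\|_I^2 .
\]
The constant does not depend on the length of $I$.
\end{proposition}

\begin{pf}
Let $j$ be fast and $b_j=\|w\psi_jy\|_I$. For $\tau=0$ we use Duhamel's formula. For $\tau>0$ we use its analogue
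\[
y^n=Re^{-\ii t_n\omega}r^0+\ii\tau\sum_{n'<n}R^2e^{-\ii t_{n-1-n'}\omega}F^{n'}+\tfrac{\ii\tau}2RF^n,\qquad F=B_Uy .
\]
The functions $R^2\tilde\psi_j$ and $|R|^2\tilde\psi_j^2$ are block symbols of size $|R(k_j)|^2$, and (\ref{born}) gives
\[
|R(k_j)|^2\int\jb{v_jt}^{-2}dt\lesssim\eta .
\]
By Lemma \ref{prop} and Young's inequality, a forcing term $F$ contributes $O(\eta\|w^{-1}\psi_jF\|_I)$ to $b_j$. The same bound applies to $TT^*$, where $T\phi=wRe^{-\ii t\omega}\tilde\psi_j\phi$, so $\|T\|\lesssim\eta^{1/2}\le1$. This handles $r^0$, and by Minkowski's inequality also $F_1$. With Lemma \ref{couple} we obtain
\begin{equation}\label{seq}
b_j\lesssim g_j+\eta\sum_le^{-\sigma d_{jl}}b_l,\qquad g_j=\|\psi_jr^0\|+\int_I\|\psi_jF_1\|dt+\|w^{-1}\psi_jF_2\|_I .
\end{equation}
The sum runs over all blocks, with $b_l$ defined in the same way.

Let $\theta_j=\exp(-\frac\sigma2(8d-\Lambda_j)_+)$. Then $\theta_j\le e^{\sigma d_{jl}/2}\theta_l$. Multiplying (\ref{seq}) by $\theta_j$ and using Schur's test, we find
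\[
\sum_{j\ \rm fast}\theta_j^2b_j^2\lesssim\sum_{j\ \rm fast}g_j^2+\eta^2\sum_l\theta_l^2b_l^2 .
\]
Since $\eta\to0$, the fast blocks on the right are absorbed on the left. On the other blocks $\theta_l^2\le e^{-\sigma d}=\varepsilon^4$, and $\sum_lb_l^2\lesssim\|y\|_I^2$. Finally $\theta_j=1$ for $\Lambda_j\ge8d$, and $\sum g_j^2$ is bounded by means of (\ref{alg}) and (\ref{ortho}).
\end{pf}

\section{The semi-discrete scheme}\label{semi}

In this section $\tau=0$, so $K=1/h$ and $\mathcal C=\{0,\pi/h\}$. Let $\varrho(u)$ be the distance from $u$ to $\cO$ in $X$.

\begin{lemma}\label{drift}
There is $\delta_1>0$ with the following property. If $\varepsilon\le\delta\le\delta_1$, and a solution of (\ref{sd}) satisfies $\varrho(u(t))\le\delta$ on an interval $I$ of length at most $\delta^{-2}$, then
\[
\int_I\Bigl|\frac{d}{dt}P(u)\Bigr|\,dt\lesssim h^{\alpha-1}\delta^2 .
\]
\end{lemma}

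\begin{pf}
Choose a piecewise constant $U(t)\in\cO$ such that $r=u-U$ satisfies $\|r\|_X\le2\delta$.

Firstly, we apply Proposition \ref{kato}. By (\ref{sd}), $|(u(t)-u(t'),U(t'))|\lesssim|t-t'|$. Thus $(U(t),U(t'))\ge\frac12\|Q_*\|^2$ if $\delta$ and $|t-t'|$ are below a fixed small number. By (\ref{strip}), this forces $|a(t)-a(t')|\lesssim1$. Hence $|a(t)-a(t')|\lesssim1+|t-t'|$ on $I$, and (\ref{path}) holds because $v_j\gtrsim h^{1-\alpha}$. We have
\[
f(u)=f(U)+B_Ur+(2U|r|^2+\bar Ur^2)+f(r).
\]
On fast blocks, $\psi_jU=\psi_jf(U)=0$. So $y=r$ satisfies (\ref{lin0}) with
\[
F_1=f(r),\qquad F_2=2U\,1_{|D|\ge d}(|r|^2)+\bar U\,1_{|D|\ge d}(r^2).
\]
By (\ref{alg}) and (\ref{strip}), $\|F_1\|_X\lesssim\delta^3$ and $\|w^{-1}F_2\|\lesssim h^{\alpha/2}\delta^2$. Consequently
\begin{equation}\label{bint}
\int_Ib^2dt\lesssim h^\alpha\delta^2+\varepsilon^4\lesssim h^\alpha\delta^2 .
\end{equation}

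Secondly, $\frac d{dt}P(u)=\mathcal D(u):=2(pu,\ii f(u))$. We claim that $\mathcal D(v)=0$ if the spectrum of $v$ lies in the plateaus. In the Fourier expansion of $\sum_j|(e^{\ii tp}v)_j|^4$, the frequencies satisfy $k_1-k_2+k_3-k_4\in(2\pi/h)\Z$. The variable $t$ enters only through the phase
\[
t\,\bigl(p(k_1)-p(k_2)+p(k_3)-p(k_4)\bigr).
\]
On the plateaus $p(k)\equiv k$ modulo $\pi/h$. The bracket is therefore a multiple of $\pi/h$ of modulus at most $4d_0<\pi/h$, so it is zero. Differentiation at $t=0$ proves the claim.

Thirdly, let $r_f=\sum_{\Lambda_j\ge14d}\psi_jr$. The spectrum of $u-r_f$ lies in the plateaus, so
\[
\mathcal D(u)=\mathcal D(U+r)-\mathcal D(U+r-r_f).
\]
This is a finite sum of grid sums of four factors. Up to conjugation, one factor is $r_f$ and the other three are among $U$, $r$ and $r_f$. One of the four carries the multiplier $p$, which costs at most $O(h^{-1})$; here we use (\ref{ortho}) and $|pU|=|U'|\lesssim w$. We sort the terms by the number of factors $U$.
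\begin{itemize}
\item With three factors $U$ the term vanishes, because their product has spectrum in $[-6d,6d]$.
\item With two, only the blocks $\Lambda_j\ge8d$ of the remaining factors contribute. By (\ref{ortho}) the term is $O(h^{-1}b^2)$.
\item With one, only the frequencies $|k|\ge d$ of the product of the last two factors contribute. By (\ref{alg}) the term is $O(h^{-1}b\,h^{\alpha/2}\delta^2)$.
\item With none, the same reasoning gives $O(h^{-1}\cdot h^{\alpha/2}\delta\cdot h^{\alpha/2}\delta^3)$.
\end{itemize}
Hence $|\mathcal D(u)|\lesssim h^{-1}b^2+h^{\alpha-1}\delta^4$. Integration over $I$ and (\ref{bint}) give the result.
\end{pf}

\begin{theorem}\label{thmA}
Let $1<\alpha\le2$, let $Q$ be a stable wave, and let $Q_*$ and $\gamma$ be given by Lemma \ref{profile} with $\tau=0$. There are positive constants $h_0,\delta_0,c_1,C$ with the following property. Let $h\le h_0$ and $e^{-\gamma/h}\le\delta\le\delta_0$, and let $u$ solve (\ref{sd}) on $h\Z$ with $\|u(0)-Q_*\|_X\le\delta$. Then there are real functions $a$ and $\vartheta$ such that
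\[
\|u(t)-e^{\ii\vartheta(t)}Q_*(\cdot-a(t))\|_X\le C\delta,\qquad |a(t)-ct|+|\vartheta(t)-\lambda t|\le C\delta(1+t)
\]
for $0\le t\le c_1h^{1-\alpha}\delta^{-2}$.
\end{theorem}

\begin{pf}
Let $\mathcal L=E+\lambda M-cP$ and
\[
\mathcal F(u)=\mathcal L(u)-\mathcal L(Q_*)+A(M(u)-M(Q_*))^2+A(P(u)-P(Q_*))^2 .
\]
The functionals $E$, $M$ and $P$ are constant on $\cO$, since the grid sum of $|U|^4$ equals its integral. If $\varrho(u)$ is small, let $U\in\cO$ be nearest to $u$ in the norm $\|\cdot\|$, and let $r=u-U$. Then $(r,\ii U)=(r,U')=0$, and (\ref{orbit}) gives $\|r\|_X\simeq\varrho(u)$. Taylor expansion and Lemma \ref{profile} yield
\[
\mathcal F(u)=((L+\zeta-B_U)r,r)+4A\,\Pi_U(r)+O(\varepsilon\|r\|+\|r\|_X^3).
\]
By (\ref{gcoer}), after decreasing $\delta_1$ if necessary,
\begin{equation}\label{lyap}
C^{-1}\varrho(u)^2-C\varepsilon^2\le\mathcal F(u)\le C(\varrho(u)^2+\varepsilon^2)\qquad\text{if }\varrho(u)\le\delta_1 .
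\end{equation}

Let $C_1>1$ and $\delta_0=\delta_1/C_1$. Suppose that $\varrho(u(t))$ first reaches $C_1\delta$ at a time $T\le c_1h^{1-\alpha}\delta^{-2}$. Divide $[0,T]$ into at most $1+TC_1^2\delta^2$ intervals of length at most $(C_1\delta)^{-2}$. Lemma \ref{drift} gives
\[
|P(u(T))-P(u(0))|\le C\bigl(C_1^2h^{\alpha-1}+c_1C_1^4\bigr)\delta^2\le\delta^2,
\]
if $h_0$ and $c_1$ are small in terms of $C_1$. As $E$ and $M$ are conserved, $\mathcal F(u(T))\le C\delta^2$. By (\ref{lyap}), $\varrho(u(T))\le C_2\delta$, where $C_2$ does not depend on $C_1$. The choice $C_1>C_2$ gives a contradiction. So $\varrho(u(t))<C_1\delta$ on the whole time range.

For integer times $n$ in this range, choose $U_n\in\cO$ with $\|u(n)-U_n\|_X\le C_1\delta$, taking $U_0=Q_*$. The function $e^{\ii t\xi}U_n$ solves (\ref{sd}) up to $O(\varepsilon)$. Gronwall's inequality and (\ref{alg}) give $\|u(n+t)-e^{\ii t\xi}U_n\|_X\lesssim\delta$ for $0\le t\le1$. By (\ref{orbit}), for $\delta_0$ small, the center and the phase advance by $c+O(\delta)$ and $\lambda+O(\delta)$ from $U_n$ to $U_{n+1}$. We define $a$ and $\vartheta$ on $[n,n+1)$ as the parameters of $e^{\ii(t-n)\xi}U_n$ and sum these errors.
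\end{pf}

\begin{remark}\rm
Two choices of the data are of particular interest.
\begin{enumerate}
\item If $u(0)=Q_*$, we may take $\delta=e^{-\gamma/h}$. The soliton then keeps its shape and speed at least until $t=e^{2\gamma/h}$. Moreover, $\|u(t)-e^{\ii\lambda t}Q(\cdot-ct)\|_X\lesssim h^2$ for $t\le e^{\gamma/(2h)}$.
\item If $u(0)$ consists of the samples of $Q$, we may take $\delta\simeq h^2$. The solution then stays within $O(h^2)$ of a soliton with mean speed $c+O(h^2)$ for times of order $h^{-3-\alpha}$.
\end{enumerate}
\end{remark}

\section{The implicit midpoint rule}\label{mid}

In this section $\tau>0$ and $c>0$. Define
\[
U^n=e^{\ii t_n\xi}\sec(\tau\xi/2)\,Q_*,\qquad Y^n=\frac{U^{n+1}+U^n}2=e^{\ii(t_n+\tau/2)\xi}Q_*\in\cO .
\]
Then $\ii(U^{n+1}-U^n)/\tau=-\Theta Y^n$. By Lemma \ref{profile}, $U^n$ solves (\ref{mp}) up to $O(\varepsilon)$, and
\begin{equation}\label{Uclose}
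\|U^n-e^{\ii\lambda t_n}Q(\cdot-ct_n)\|_X\lesssim h^2+\tau^2\quad\text{for all }n .
\end{equation}
With $B^n=B_{Y^n}$ and $H^n=L-B^n$, the linearized scheme is
\begin{equation}\label{lin}
\ii\,\frac{r^{n+1}-r^n}{\tau}=H^ny^n,\qquad y^n=\frac{r^{n+1}+r^n}2 .
\end{equation}
The midpoint rule does not conserve the energy. In its place we use the symplectic pairing of a solution of (\ref{lin}) with a translate of itself.

\begin{lemma}\label{linear}
If $1+t_N\le\varepsilon^{-1/5}$, every solution of (\ref{lin}) satisfies $\|r^{n_0+N}\|_X\lesssim(1+t_N)^2\|r^{n_0}\|_X$, uniformly in $n_0$.
\end{lemma}

\begin{pf}
The argument does not depend on the initial phase and center, so let $n_0=0$. Let $\|r^0\|_X=1$, $T=1+t_N$ and $\mu=\max_{n\le N}\|y^n\|_X$. Put
\[
\mathcal G=e^{\ii\tau\zeta},\qquad \mathcal B^n=\tau^{-1}(\ii r^{n+1},\mathcal Gr^n).
\]

\emph{Step 1: the form $\mathcal B^n$.} We have $r^n=y^n+\frac{\ii\tau}2H^ny^n$ and $r^{n+1}=y^n-\frac{\ii\tau}2H^ny^n$. Hence $\mathcal B^n=\mathfrak b^n(y^n,y^n)$, where
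\[
\mathfrak b^n(y,z)=\tfrac12(H^ny,\mathsf Cz)+\tfrac12(\mathsf Cy,H^nz)+(y,\mathsf Sz)-\tfrac{\tau^2}4(H^ny,\mathsf SH^nz),
\]
with $\mathsf C=\cos\tau\zeta$ and $\mathsf S=\tau^{-1}\sin\tau\zeta$. On the support of $\zeta$ we have $|\zeta|\lesssim d$ and $|k|\le k_*+30d$, so $\ell\lesssim K^\alpha$. The last term of $\mathfrak b^n(y,y)$ is therefore $O(\tau^2dK^\alpha)\|y\|_X^2$, and $\tau^2dK^\alpha\le\kappa$. Since $\tau\zeta\to0$ uniformly,
\begin{equation}\label{bapprox}
|\mathfrak b^n(y,y)-((H^n+\zeta)y,y)|\le(C_3\kappa+o(1))\|y\|_X^2 ,
\end{equation}
with $C_3$ independent of $\kappa$. The second condition on $\kappa$ is $C_3\kappa\le\nu_1/4$. Then (\ref{gcoer}) gives
\begin{equation}\label{bcoer}
\mathfrak b^n(y,y)+A\,\Pi_{Y^n}(y)\ge\tfrac12\nu_1\|y\|_X^2 .
\end{equation}
Also $|\mathcal B^0|\lesssim\|y^0\|_X^2\lesssim1$.

\emph{Step 2: $\mathcal B^n$ stays bounded.} From (\ref{lin}),
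\[
\tau(\mathcal B^{n+1}-\mathcal B^n)=(\ii(r^{n+2}-r^{n+1}),\mathcal Gy^n)+(\ii y^{n+1},\mathcal G(r^{n+1}-r^n))=-\tau(y^{n+1},\mathcal E^ny^n),
\]
where $\mathcal E^n=B^{n+1}\mathcal G-\mathcal GB^n$. Recall that $Y^{n+1}=e^{\ii\lambda\tau}Y^n(\cdot-c\tau)$. The Fourier kernels of the linear and antilinear parts of $\mathcal E^n$ thus contain the factors
\[
e^{\ii\tau(\zeta(k')-c(k-k'))}-e^{\ii\tau\zeta(k)}\qquad\text{and}\qquad e^{\ii\tau(2\lambda-c(k+k')-\zeta(k'))}-e^{\ii\tau\zeta(k)} .
\]
They are supported where $k-k'$, respectively $k+k'$, is represented in $[-4d,4d]$. If $\Lambda(k)\le9d$ or $\Lambda(k')\le9d$, then $k$ and $k'$, respectively $k$ and $-k'$, lie in one plateau. The factors then vanish by (\ref{plateau}). So only the blocks $\Lambda_j\ge8d$ of $y^n$ and $y^{n+1}$ contribute. Write
\[
\mathcal E^n=(B^{n+1}-B^n)\mathcal G+B^n(\mathcal G-1)-(\mathcal G-1)B^n .
\]
The coefficients of $B^n$ are $O(w^2)$, those of $B^{n+1}-B^n$ are $O(\tau w^2)$, and the $(\mathcal G^{\pm1}-1)\tilde\psi_j$ are block symbols of size $\tau K$. By (\ref{ortho}),
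\[
|\mathcal B^{n+1}-\mathcal B^n|\lesssim\tau K\,b(t_n)b(t_{n+1}).
\]
The centers of the $Y^n$ move with speed exactly $c$, so Proposition \ref{kato} applies. For $n\le N$ it gives
\begin{equation}\label{Bbound}
|\mathcal B^n|\lesssim1+K(K^{-\alpha}+\varepsilon^4T\mu^2)\lesssim1+\varepsilon T\mu^2 .
\end{equation}

\emph{Step 3: the neutral directions.} Let $z_1^n=\ii U^n$, $z_2^n=\partial_xU^n$ and $Z_l^n=(z_l^{n+1}+z_l^n)/2$. Thus $Z_1^n=\ii Y^n$ and $Z_2^n=\partial_xY^n$. Differentiating the profile equation in phase and position gives
\begin{equation}\label{Zeq}
z_l^{n+1}-z_l^n=\ii\tau\Theta Z_l^n,\qquad H^nZ_l^n=-\Theta Z_l^n+O(\varepsilon),
\end{equation}
with errors measured in $H^2$. On the spectrum of $Z_l^n$ we have $\zeta=\xi$. There, $\mathsf C+\frac{\tau^2}2\mathsf S\Theta=1$ and $2\mathsf S-\mathsf C\Theta=\Theta$. It follows that
\begin{equation}\label{null}
\mathfrak b^n(y,Z_l^n)=\tfrac12(y,(H^n+\Theta)Z_l^n)+O(\varepsilon\|y\|_X)=O(\varepsilon\|y\|_X).
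\end{equation}
Furthermore, $(\ii r^{n+1},z_l^{n+1})-(\ii r^n,z_l^n)=\tau(y^n,(H^n+\Theta)Z_l^n)$, so
\begin{equation}\label{pair}
|(\ii r^n,z_l^n)|\lesssim1+\varepsilon T\mu .
\end{equation}

\emph{Step 4: conclusion.} Decompose $y^n=\sum_la_l^nZ_l^n+\tilde y^n$ with $(\tilde y^n,Z_l^n)=0$. Then $|a_l^n|\lesssim\mu$. By (\ref{Zeq}),
\begin{equation}\label{dec}
\begin{aligned}
r^{n}&=\textstyle\sum_la_l^nz_l^{n}+\tilde y^n+\tfrac{\ii\tau}2H^n\tilde y^n+O(\tau\varepsilon\mu),\\
r^{n+1}&=\textstyle\sum_la_l^nz_l^{n+1}+\tilde y^n-\tfrac{\ii\tau}2H^n\tilde y^n+O(\tau\varepsilon\mu).
\end{aligned}
\end{equation}
Since $(\ii z_l^n,z_{l'}^n)=0$ for all $l,l'$, the first line and (\ref{pair}) give
\[
|(\tilde y^n,Y^n)|+|(\tilde y^n,DY^n)|\lesssim1+\varepsilon T\mu+\tau\|\tilde y^n\| .
\]
By (\ref{null}), $\mathfrak b^n(\tilde y^n,\tilde y^n)=\mathcal B^n+O(\varepsilon\mu^2)$. Inserting these bounds and (\ref{Bbound}) into (\ref{bcoer}), we get
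\[
\|\tilde y^n\|_X\lesssim W:=1+\varepsilon^{1/2}T\mu .
\]
The Gram matrix of $z_1^n,z_2^n$ does not depend on $n$ and is uniformly invertible. So (\ref{dec}) shows that $(r^n,z_l^n)$ changes by $O(\tau W)$ in each step, and then that $|a_l^n|\lesssim TW$. Therefore
\[
\mu\lesssim T+\varepsilon^{1/2}T^2\mu .
\]
As $\varepsilon^{1/2}T^2\le\varepsilon^{1/10}$, we conclude that $\mu\lesssim T$. Finally, $r^{n+1}=e^{-\ii\tau\omega}r^n+\ii\tau RB^ny^n$ and (\ref{alg}) give $\|r^N\|_X\lesssim1+T\mu\lesssim T^2$.
\end{pf}

The next theorem allows an error in every step, such as the one left by an iterative solver.

\begin{theorem}\label{thmB}
Let $1<\alpha\le2$, let $Q$ be a stable wave with $c\ne0$, and let $K=\min\{h^{-1},\tau^{-2/(\alpha+1)}\}$. There are positive constants $h_0,\tau_0,\gamma,c_1,C$ with the following property. Let $h\le h_0$, $0<\tau\le\tau_0$ and $\delta\ge e^{-\gamma K}$. Suppose that grid functions $u^n$ on $h\Z$ satisfy
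\[
\|u^0-U^0\|_X\le\delta,\qquad \|u^{n+1}-\Phi(u^n)\|_X\le\tau\delta .
\]
Then, as long as $1+t_n\le c_1\delta^{-1/6}$, the steps are well defined and
\[
\|u^n-U^n\|_X\le C(1+t_n)^3\delta .
\]
In particular, the solution of the midpoint rule (\ref{mp}) with $u^0=U^0$ satisfies
\begin{equation}\label{final}
\|u^n-e^{\ii\lambda t_n}Q(\cdot-ct_n)\|_X\le C(h^2+\tau^2)\qquad\text{for }0\le t_n\le e^{\gamma K/7}.
\end{equation}
\end{theorem}

\begin{pf}
Let $r^n=u^n-U^n$, and let $\mathcal M_n$ be the step map of (\ref{lin}). Suppose that $\|r^n\|_X\le1$, so that $\Phi(u^n)$ is defined, and write the corresponding midpoint as $Y^n+v$. Subtracting the equation for $Y^n$ from (\ref{mp2}) gives $\|v\|_X\lesssim\|r^n\|_X+\varepsilon$ and
\[
v=R\bigl(r^n+\tfrac{\ii\tau}2(B^nv+F)\bigr),\qquad \|F\|_X\lesssim\|r^n\|_X^2+\varepsilon .
\]
Thus $v$ differs from the midpoint of the linear step by $O(\tau\|F\|_X)$. Since $\Phi(u^n)-U^{n+1}=2v-r^n$,
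\[
\|r^{n+1}-\mathcal M_nr^n\|_X\lesssim\tau(\delta+\|r^n\|_X^2).
\]
For $c_1\le1$ the stated time range lies within that of Lemma \ref{linear}. Variation of constants gives
\[
\|r^n\|_X\le C_4(1+t_n)^3\Bigl(\delta+\max_{n'<n}\|r^{n'}\|_X^2\Bigr).
\]
Choose $c_1$ with $4C_4^2c_1^6\le1$. Induction on $n$ then shows that $\|r^n\|_X\le2C_4(1+t_n)^3\delta$ and $\|r^n\|_X^2\le\delta\le1$.

For (\ref{final}), take $\delta=\varepsilon$. If $t_n\le\varepsilon^{-1/7}$, then $(1+t_n)^3\varepsilon\lesssim\varepsilon^{4/7}\lesssim K^{-3}\lesssim h^2+\tau^2$. It remains to apply (\ref{Uclose}).
\end{pf}

\begin{remark}\rm
The motion of the soliton is what removes the CFL condition. When $h$ is very small compared with $\tau$, the midpoint rule almost freezes the highest frequencies. A moving soliton leaves them behind, and this is the content of (\ref{born}). The theorem makes no claim for $c=0$.
\end{remark}

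\begin{remark}\rm
The coupled equations of \cite{CY}, with normalized coefficients, have the nonlinear terms $(|u|^2+\beta|v|^2)u$ and $(|v|^2+\beta|u|^2)v$. If $z$ solves (\ref{sd}) or (\ref{mp}), then $(z,0)$ and $(z,z)/\sqrt{1+\beta}$ solve the corresponding coupled scheme. Both theorems therefore hold for the coupled schemes within these two invariant subspaces.
\end{remark}

\section{The concluding remarks}\label{conclu}

On the infinite grid, the fractional centered difference carries a stable moving soliton for an exponentially long time once the profile has been corrected. This holds for continuous time, and for the midpoint rule with unrelated small step sizes. The momentum only has to be correct at frequencies that can travel with the soliton. Its defect at the other frequencies is controlled by local smoothing.

Several questions remain open. We have no upper bound for the lifetime, although \cite{OB} suggests that an exponential scale is the true one for (\ref{sd}) with $\alpha=2$. For uncorrected samples our bound is polynomial, and an exponential one appears to require decay estimates for the initial radiation. On a bounded interval fast waves return to the soliton, so Proposition \ref{kato} does not apply. Finally, Step 2 of Lemma \ref{linear} uses the symplectic structure of the midpoint rule. The LICD scheme is a time discretization of (\ref{sd}) for which we have no such identity, and we do not know whether its moving solitons live exponentially long at practical time steps.

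\end{document}
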